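# The exact step-size threshold of the He–Sun hybrid steepest descent algorithm for affine operators, and a sharp bound for nonlinear ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Sun solve the variational inequality of an $\eta$-strongly monotone, $L$-Lipschitzian operator $F$ over the common fixed points of infinitely many nonexpansive mappings by the algorithm $x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)L_nx_n$ with $0<\mu<2\eta/L^2$. For a given $F$ on a real Hilbert space of dimension at least two, we ask which $\mu$ give convergence for all other data allowed by their theorem. For affine $F$ we find the exact threshold. It is determined by the compressions of $F$ to lines and planes, and it can exceed by an arbitrarily large factor every $\mu$ for which $I-\mu F$ is nonexpansive. For general $F$ with least Lipschitz constant $L$ we find the best upper bound on $\mu$ in terms of $\eta$ and $L$. This bound is smaller than $(1+\sqrt2)/L$, and the constant $1+\sqrt2$ is optimal.

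**Key–Words:** Hilbert space, nonexpansive mapping, variational inequality, hybrid steepest descent algorithm, viscosity approximation, sharp step size

## 1 Introduction

Throughout, $H$ is a real Hilbert space of finite or infinite dimension, with $\dim H\ge2$. Given a nonempty closed convex set $C\subset H$ and an operator $F:H\to H$, Stampacchia's variational inequality $VI(C,F)$ [1] asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall\,x\in C.\tag{1}$$

We use the following terms.

(i) $F$ is Lipschitzian if $\|Fx-Fy\|\le L\|x-y\|$ for some $L$ and all $x,y$. The least such $L$ is written $\operatorname{Lip}(F)$. A mapping $T$ is nonexpansive if $\operatorname{Lip}(T)\le1$, and a contraction if $\operatorname{Lip}(T)<1$.

(ii) $F$ is $\eta$-strongly monotone, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(iii) $T$ is a $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2$ for all $x,y$.

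Problem (1) has exactly one solution when $F$ is Lipschitzian and strongly monotone. The algorithms below approximate it using a sequence $\{\lambda_n\}\subset(0,1)$ such that

(C1) $\lambda_n\to0$;

(C2) $\sum_n\lambda_n=\infty$;

(C3) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_n/\lambda_{n+1}\to1$.

The hybrid steepest descent algorithm is due to Yamada. The second alternative in (C3) was treated by Xu and Kim.

**Theorem 1** (see [2,3]) *Let $T:H\to H$ be nonexpansive with a fixed point, let $F$ be $\eta$-strongly monotone and $L$-Lipschitzian, and let $0<\mu<2\eta/L^2$. Under (C1)–(C3), the iterates $x_{n+1}=(I-\mu\lambda_nF)Tx_n$ converge strongly to the solution of $VI(Fix(T),F)$.*

Here $\mu$ enters only through $\mu\lambda_n$. Rescaling $\lambda_n$ and discarding finitely many steps therefore shows that every $\mu>0$ works.

The viscosity method of Moudafi and Xu evaluates its two mappings at the same point.

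**Theorem 2** (see [4,5]) *Let $T:H\to H$ be nonexpansive with a fixed point and let $f$ be a contraction. Under (C1)–(C3), the iterates*

$$x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)Tx_n\tag{2}$$

*converge strongly to the solution of $VI(Fix(T),I-f)$.*

He and Sun [6] considered nonexpansive mappings $T_1,T_2,\ldots$ of $H$ with $C=\bigcap_kFix(T_k)\ne\emptyset$. For positive weights with $\sum_k\omega_k=1$, put $S_n=\sum_{k\le n}\omega_k$ and $L_n=S_n^{-1}\sum_{k\le n}\omega_kT_k$. Their algorithm is

$$x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)L_nx_n,\quad n\ge1.\tag{3}$$

**Theorem 3** (see [6, Theorem 17]) *Let $F$ be $\eta$-strongly monotone and $L$-Lipschitzian, and let $0<\mu<2\eta/L^2$. Under (C1)–(C3), the sequence (3) converges strongly to the solution of $VI(C,F)$ from every starting point.*

In (3) the parameter $\mu$ cannot be absorbed into $\lambda_n$. The bound on it serves to make $f=I-\mu F$ a contraction. Hypotheses of this type persist in the viscosity literature. Suzuki [7] and Kohlenbach and Pinto [8] allow Meir–Keeler contractions, and the recent work [9] on countable families uses contractions. All convergence theorems for (2) that we know, and that cover every nonexpansive $T$, require $f$ to be at least nonexpansive.

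In this paper we study how far $\mu$ can be increased. Call $\mu>0$ **admissible** for a strongly monotone Lipschitzian $F$ if (3) converges strongly to the solution of $VI(C,F)$ for all $\{T_k\}$ and $\{\omega_k\}$ as above, all $\{\lambda_n\}$ satisfying (C1)–(C3), and all $x_1\in H$.

For a bounded linear operator $A$ and an orthonormal pair $a,b$, put

$$\zeta_A(a,b)=\tfrac12\big(\langle Aa,a\rangle+\langle Ab,b\rangle\big)+\tfrac i2\big(\langle Aa,b\rangle-\langle Ab,a\rangle\big).$$

Let $Z(A)\subset\mathbb C$ consist of these numbers and of the numbers $\langle Aa,a\rangle$ with $\|a\|=1$. For strongly monotone $A$ define

$$\bar\mu(A)=\inf_{\zeta\in Z(A)}\frac{2\operatorname{Re}\zeta}{|\zeta|^2}.\tag{4}$$

We prove the following for strongly monotone Lipschitzian $F$.

- If $F$ is affine with linear part $A$, every positive $\mu<\bar\mu(A)$ is admissible and no $\mu>\bar\mu(A)$ is. In finite dimension the admissible set is exactly $(0,\bar\mu(A))$ (Theorem 14). The mappings $T_k$ may be nonlinear.
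- For every $F$, an admissible $\mu$ satisfies $\mu\operatorname{Lip}(F)<1+\sqrt2$ and $\operatorname{Lip}(I-\mu F)\le2$. Both constants are optimal, and we give the optimal bound on $\mu$ for each pair $(\eta,L)$ (Theorem 15, Corollary 16).
- The affine threshold is not determined by the norms $\|I-\mu A\|$, the spectrum and the complex numerical range (Example 17).

These results come from a sufficient condition (Theorem 12) and a necessary condition (Theorem 13), both valid for nonlinear $F$. We do not determine the admissible set of every individual nonlinear $F$.

Several underlying ideas are classical. Nonexpansive orbits act isometrically on their limit sets (Edelstein [10], Dafermos and Slemrod [11]), and Lemma 9 is a uniform finite-time form of this principle. Lemma 7 is the standard estimate behind Baillon's ergodic theorem [12]. The correction term in the proof of Theorem 13 is the usual device of averaging theory [13]. The difference between $Z(A)$ and the complex numerical range is analogous to that between real and complex stability radii [14].

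Our notation is as follows:

- $P_E$ is the orthogonal projection onto a subspace $E$, and $O(H)$ is the group of orthogonal operators of $H$.
- A line with unit vector $a$ is identified with $\mathbb R$. A plane with orthonormal basis $a,b$ is identified with $\mathbb C$ by $sa+tb\mapsto s+it$.

## 2 Preliminaries

We begin with four known facts.

**Lemma 4** (see [15] and [6, Lemma 9]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n+\sigma_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, $\limsup\delta_n\le0$ and $\sum|\sigma_n|<\infty$. Then $s_n\to0$.*

**Lemma 5** (see [16]) *If $T:H\to H$ is nonexpansive, $z_n\to z$ weakly and $z_n-Tz_n\to0$ strongly, then $Tz=z$.*

**Lemma 6** (see [6, Lemmas 14 and 15]) *The mapping $T=\sum_k\omega_kT_k$ is nonexpansive and $Fix(T)=C$. For $p\in C$ and $x\in H$,*

$$\|L_nx-Tx\|\le2(1-S_n)\|x-p\|.$$

The displayed form of the estimate follows from $Tx-p=S_n(L_nx-p)+\sum_{k>n}\omega_k(T_kx-p)$.

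**Lemma 7** *Let $T$ be nonexpansive, $p\in Fix(T)$ and $z=\frac1M\sum_{j=1}^MT^jx$. Then $\|z-Tz\|\le2\|x-p\|/\sqrt M$.*

**Proof:** Put $V=\frac1M\sum_{j=1}^M\|T^jx-z\|^2$. Since $\|z-p\|\le\|x-p\|$,

$$\|z-Tz\|^2+V=\frac1M\sum_{j=1}^M\|T^jx-Tz\|^2\le\frac1M\sum_{j=0}^{M-1}\|T^jx-z\|^2\le V+\frac{4\|x-p\|^2}{M}.\qquad\square$$

We now define the quantity that will replace the contraction coefficient. For a Lipschitzian $f:H\to H$, let $a_N(f)$ be the least nonnegative number such that

$$\sum_{j=0}^{N-1}\langle f(p+U^ju)-f(p),U^{j+1}u\rangle\le a_N(f)\|u\|^2$$

for all $p,u\in H$ and $U\in O(H)$. Set

$$r(f)=\inf_{N\ge1}\frac{a_N(f)}N.$$

The Cauchy–Schwarz inequality gives

$$r(f)\le\operatorname{Lip}(f),\qquad r(f+g)\le r(f)+\operatorname{Lip}(g).\tag{5}$$

Taking $U=I$ shows that $I-f$ is strongly monotone whenever $r(f)<1$. The next two lemmas show that $r(f)$ also controls the orbits of nonlinear nonexpansive mappings.

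**Lemma 8** *For $N\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $v_0,\ldots,v_N$ lie in the closed unit ball of $H$ and*

$$|\langle v_{i+1},v_{j+1}\rangle-\langle v_i,v_j\rangle|\le\delta\quad(0\le i,j<N),$$

*then there are $U\in O(H)$ and $u$ with $\|u\|\le1$ such that $\|v_j-U^ju\|\le\varepsilon$ for $0\le j\le N$.*

**Proof:** The vectors lie in a subspace of dimension $d=\min\{N+1,\dim H\}$, and orthogonal operators of this subspace extend to $H$. We may therefore work in $\mathbb R^d$.

If the assertion fails, a sequence of counterexamples with $\delta\to0$ has a cluster point $(u_0,\ldots,u_N)$. It satisfies $\langle u_{i+1},u_{j+1}\rangle=\langle u_i,u_j\rangle$ for $i,j<N$. Hence $u_j\mapsto u_{j+1}$ defines a linear isometry between two subspaces of $\mathbb R^d$, which extends to an orthogonal operator $U$. Then $u_j=U^ju_0$, so tuples near the cluster point are not counterexamples. This is a contradiction. $\square$

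**Lemma 9** *Let $f$ be Lipschitzian and $\varepsilon>0$. There is $M_0$ such that, for all $M\ge M_0$, all nonexpansive $T:H\to H$, all $p\in Fix(T)$ and all $x\in H$,*

$$\frac1M\sum_{j=0}^{M-1}\langle f(T^jx)-f(p),T^{j+1}x-p\rangle\le(r(f)+\varepsilon)\|x-p\|^2.$$

**Proof:** Put $\ell=\operatorname{Lip}(f)$. Choose $N$ with $a_N(f)\le N(r(f)+\varepsilon/3)$ and $\varepsilon'>0$ with $2\ell\varepsilon'\le\varepsilon/3$. Let $\delta$ be given by Lemma 8 for $N$ and $\varepsilon'$.

We may assume $s=\|x-p\|>0$. Set

$$v_j=\frac{T^jx-p}{s},\qquad g(v)=\frac{f(p+sv)-f(p)}s,\qquad h_j=\langle g(v_j),v_{j+1}\rangle.$$

Then $\|v_j\|\le1$, $g(0)=0$, $\operatorname{Lip}(g)=\ell$, $a_N(g)=a_N(f)$ and $|h_j|\le\ell$. Each summand of

$$Q_j=\|v_j\|^2+\sum_{k=1}^N\|v_j-v_{j+k}\|^2$$

is nonincreasing in $j$, and $0\le Q_j\le4N+1$. Call the block of indices $\{kN,\ldots,kN+N-1\}$ good if $Q_{kN}-Q_{kN+N}\le\delta$. At most $(4N+1)/\delta$ blocks are not good.

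Let $i,j$ belong to one good block. When both indices increase by one, each of $\|v_i\|^2$, $\|v_j\|^2$ and $\|v_i-v_j\|^2$ decreases by an amount in $[0,\delta]$. By polarization, $\langle v_i,v_j\rangle$ changes by at most $\delta$.

Thus Lemma 8 applies to $v_{kN},\ldots,v_{kN+N}$. Replacing these vectors by $u,Uu,\ldots,U^Nu$ changes each $h_j$ of the block by at most $2\ell\varepsilon'$. The sum of the $h_j$ over a good block is therefore at most

$$a_N(f)+2N\ell\varepsilon'\le N(r(f)+2\varepsilon/3).$$

Allowing for the other blocks and for one incomplete block, we obtain

$$\sum_{j<M}h_j\le M\Big(r(f)+\frac{2\varepsilon}3\Big)+N\ell\Big(\frac{4N+1}\delta+1\Big).$$

The last term does not depend on $T,p,x$ or $M$, and the lemma follows. $\square$

Next we extend $Z$ to Lipschitzian mappings. For $p\in H$ and a subspace $E$ of dimension one or two, define $f_{p,E}:E\to E$ by $f_{p,E}(u)=P_Ef(p+u)$. If this mapping is differentiable at $0$, its derivative has the form

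$$Du=\alpha u+\beta\bar u,\tag{6}$$

where on a line we take $\alpha$ real and $\beta=0$. Let $Z(f)$ be the set of all numbers $\alpha$ obtained in this way, and put

$$\rho(f)=\sup\{|\zeta|:\zeta\in Z(f)\}.$$

On a plane we have $\alpha=\zeta_D(a,b)$, so an affine $f$ with linear part $A$ has $Z(f)=Z(A)$ as defined in the introduction. Clearly $Z(I-\mu F)=1-\mu Z(F)$. If $F$ is $\eta$-strongly monotone, then $\operatorname{Re}\zeta\ge\eta$ and $|\zeta|\le\operatorname{Lip}(F)$ on $Z(F)$, and we define $\bar\mu(F)$ by (4).

**Lemma 10** *Let $f$ be Lipschitzian.*

*(i) A derivative (6) on a plane has norm $|\alpha|+|\beta|$. The lines in that plane contribute the interval $[\operatorname{Re}\alpha-|\beta|,\operatorname{Re}\alpha+|\beta|]$ to $Z(f)$.*

*(ii) $\operatorname{Lip}(f)$ is the supremum of the norms of the derivatives (6) on planes.*

**Proof:** For $|u|=1$ we have $|Du|=|\alpha+\beta\bar u^2|$ and $\langle Du,u\rangle=\operatorname{Re}\alpha+\operatorname{Re}(\beta\bar u^2)$. This gives (i).

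Every derivative has norm at most $\operatorname{Lip}(f)$. Conversely, given $x\neq y$, take a plane $E$ containing $x-y$ and $f(x)-f(y)$. Then

$$\|f(x)-f(y)\|\le\operatorname{Lip}(f_{y,E})\|x-y\|.$$

By Rademacher's theorem $f_{y,E}$ is differentiable almost everywhere, and its Lipschitz constant is the essential supremum of the norm of its derivative. Its derivative at $v$ is the derivative of $f_{y+v,E}$ at $0$. This gives (ii). $\square$

The following identity makes our two conditions meet in the affine case.

**Lemma 11** *Every bounded linear operator $B$ on $H$ satisfies $r(B)=\rho(B)$.*

**Proof:** Write $\rho=\rho(B)$. We prove

$$N\rho\le a_N(B)\le\big(N+1+2\sqrt{N+1}\big)\rho.\tag{7}$$

Taking $U=\pm I$ gives $a_N(B)\ge N|\langle Ba,a\rangle|$ for each unit vector $a$. For an orthonormal pair $a,b$, let $U$ rotate their plane through the angle $\arg\zeta_B(a,b)$ and fix its orthogonal complement. For every $j$,

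$$\langle BU^ja,U^{j+1}a\rangle+\langle BU^jb,U^{j+1}b\rangle=2|\zeta_B(a,b)|.$$

Summing over $j$ proves the left inequality in (7).

For the right inequality, pass to the complexification $H+iH$, with inner product linear in the first argument. Write $[z,z']=\langle z,\overline{z'}\rangle$. This form is symmetric and bilinear, and it is preserved by the complexification of each $U\in O(H)$. We claim that for all $z\in H+iH$ and $\theta\in\mathbb R$,

$$\operatorname{Re}\big(e^{-i\theta}\langle Bz,z\rangle\big)\le\rho\big(\|z\|^2+|\sin\theta|\,|[z,z]|\big).\tag{8}$$

Multiplying $z$ by a scalar of modulus one changes neither side, so assume $[z,z]\ge0$. Then $z=sa+itb$ with $a,b\in H$ orthonormal and $s\ge t\ge0$, and $[z,z]=s^2-t^2$. With $\zeta=\zeta_B(b,a)$, expansion gives

$$\langle Bz,z\rangle=2t^2\zeta+(s^2-t^2)\langle Ba,a\rangle+2it(s-t)\operatorname{Im}\zeta.$$

The first two terms contribute at most $\rho(s^2+t^2)$ to the left side of (8). The third contributes at most $2t(s-t)\rho|\sin\theta|\le(s^2-t^2)\rho|\sin\theta|$. This proves (8).

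Now fix $U\in O(H)$ and a unit vector $u\in H$, and put

$$z=z(\theta)=\sum_{j=0}^Ne^{-ij\theta}U^ju.$$

The sum defining $Uz-e^{i\theta}z$ telescopes, so $\|Uz-e^{i\theta}z\|\le2$. From

$$(1-e^{2i\theta})[z,z]=[Uz-e^{i\theta}z,\;Uz+e^{i\theta}z]$$

we get $|\sin\theta|\,|[z,z]|\le2\|z\|$. Orthogonality of the exponentials gives

$$\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}\langle Bz,z\rangle\,d\theta=\sum_{j=0}^{N-1}\langle BU^ju,U^{j+1}u\rangle,\qquad\frac1{2\pi}\int_0^{2\pi}\|z\|^2d\theta=N+1.$$

Integrating (8) and using the Cauchy–Schwarz inequality yields the right inequality in (7). Divide (7) by $N$ and take the infimum over $N$. $\square$

## 3 Main results

In this section $F:H\to H$ is Lipschitzian and $\eta$-strongly monotone, $\mu>0$, $f=I-\mu F$ and $\ell=\operatorname{Lip}(f)$. We start with the sufficient condition. By (5), it contains Theorem 3.

**Theorem 12** *If $r(I-\mu F)<1$, then $\mu$ is admissible for $F$.*

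**Proof:** Let $T=\sum_k\omega_kT_k$ and let $p$ solve $VI(C,F)$. Put $c=f(p)-p=-\mu Fp$ and $e_n=\|x_n-p\|$. Then

$$\langle c,z-p\rangle\le0,\quad\forall\,z\in C=Fix(T).\tag{9}$$

By Lemma 9 there are $\tau\in(0,1)$ and $M_0$ such that

$$\frac1M\sum_{j=0}^{M-1}\langle f(T^jx)-f(p),T^{j+1}x-p\rangle\le(1-\tau)\|x-p\|^2\tag{10}$$

for all $M\ge M_0$ and $x\in H$. The hypothesis on $r(f)$ will be used only through (10).

**Step 1.** We estimate the effect of $M$ consecutive iterations. Fix $M\ge M_0$ and put

$$\Lambda_n=\sum_{j=0}^{M-1}\lambda_{n+j},\qquad z_n=\frac1M\sum_{j=1}^MT^jx_n.$$

Below, $o(1)$ refers to $n\to\infty$ with $M$ fixed. Boundedness of $\{x_n\}$ is not assumed.

By (3), (C1) and Lemma 6,

$$\|x_{n+1}-Tx_n\|\le\lambda_n\big(\|c\|+(\ell+1)e_n\big)+2(1-S_n)e_n=o(1)(1+e_n).$$

We also have $e_{n+j}\le e_n+\|x_{n+j}-T^jx_n\|$ and

$$\|x_{n+j+1}-T^{j+1}x_n\|\le\|x_{n+j+1}-Tx_{n+j}\|+\|x_{n+j}-T^jx_n\|.$$

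Induction on $j$ therefore gives

$$\|x_{n+j}-T^jx_n\|=o(1)(1+e_n),\quad0\le j\le M.\tag{11}$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, applied to (3), gives

$$e_{n+1}^2\le(1-\lambda_n)^2e_n^2+2\lambda_n\langle f(x_n)-p,x_{n+1}-p\rangle.$$

Iterate this $M$ times. The coefficient of $e_n^2$ becomes $1-2\Lambda_n+o(1)\Lambda_n$, and that of the $j$th inner product becomes $2\lambda_{n+j}(1+o(1))$. By (11), this inner product differs by $o(1)(1+e_n^2)$ from

$$h_{n,j}=\langle f(T^jx_n)-p,T^{j+1}x_n-p\rangle.$$

Since $|h_{n,j}|\le(\ell+\|c\|)(1+e_n^2)$, it follows that

$$e_{n+M}^2\le(1-2\Lambda_n)e_n^2+2\sum_{j=0}^{M-1}\lambda_{n+j}h_{n,j}+o(1)\Lambda_n(1+e_n^2).$$

Next,

$$\sum_{j=0}^{M-1}\Big|\lambda_{n+j}-\frac{\Lambda_n}M\Big|\le M\sum_{j=0}^{M-1}|\lambda_{n+j+1}-\lambda_{n+j}|.$$

By (C3), the right side is either summable in $n$ or equal to $o(1)\Lambda_n$. By (10), the mean of the $h_{n,j}$ is at most $(1-\tau)e_n^2+\langle c,z_n-p\rangle$. Replacing each $\lambda_{n+j}$ by $\Lambda_n/M$, we obtain

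$$e_{n+M}^2\le(1-2\tau\Lambda_n)e_n^2+2\Lambda_n\langle c,z_n-p\rangle+(\theta_n\Lambda_n+\sigma_n)(1+e_n^2),\tag{12}$$

where $\theta_n,\sigma_n\ge0$, $\theta_n\to0$ and $\sum\sigma_n<\infty$.

**Step 2.** We deduce boundedness. Take $M=M_0$. Since $\|z_n-p\|\le e_n$,

$$2\langle c,z_n-p\rangle\le\frac\tau2e_n^2+\frac{2\|c\|^2}\tau.$$

Put $K=2\|c\|^2/\tau^2+1/2$. For large $n$ we have $\theta_n\le\tau/2$ and $\tau\Lambda_n\le1$, and (12) gives

$$e_{n+M}^2\le(1-\tau\Lambda_n)e_n^2+\tau\Lambda_nK+\sigma_n(1+e_n^2).$$

Thus $b_n=1+\max\{e_n^2,K\}$ satisfies $b_{n+M}\le(1+\sigma_n)b_n$ for large $n$. Hence $R=\sup_ne_n<\infty$.

**Step 3.** We prove $e_n\to0$. Let $\varepsilon>0$. There is $\delta>0$ such that $\langle c,z-p\rangle\le\varepsilon$ whenever $\|z-p\|\le R$ and $\|z-Tz\|\le\delta$. Otherwise weak compactness and Lemma 5 would give a point of $C$ violating (9).

Choose $M\ge M_0$ with $2R/\sqrt M\le\delta$. Lemma 7 gives $\langle c,z_n-p\rangle\le\varepsilon$ for all $n$. By (12) for this $M$, the numbers $s_n=\max\{e_n^2-\varepsilon/\tau,0\}$ satisfy

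$$s_{n+M}\le(1-2\tau\Lambda_n)s_n+(\theta_n\Lambda_n+\sigma_n)(1+R^2)$$

for large $n$. By (C2), $\sum\Lambda_n$ diverges along each residue class modulo $M$. Lemma 4, applied to each class, gives $s_n\to0$. Thus $\limsup e_n^2\le\varepsilon/\tau$ for every $\varepsilon>0$. $\square$

We turn to the necessary condition. A single affine mapping of rank at most two is enough to defeat the algorithm.

**Theorem 13** *Suppose that $Z(I-\mu F)$ contains a number $\zeta$ such that either*

*(a) $|\zeta|>1$, or*

*(b) $|\zeta|=1$ and $F$ is affine.*

*Then there are an affine nonexpansive mapping $T$ of rank at most two with a unique fixed point $p$, a starting point $x_1$ and an integer $n_0\geq1$ such that the sequence (3), with all $T_k=T$ and $\lambda_n=1/(n+n_0)$, satisfies $\inf_n\|x_n-p\|>0$. If $F$ is affine and $|\zeta|>1$, then $\|x_n\|\to\infty$.*

*In particular, no $\mu>\bar\mu(F)$ is admissible.*

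**Proof:** **Step 1.** We construct $T$. Let $\zeta$ arise from the point $p$ and the subspace $E$, and put $q=\zeta/|\zeta|$. Strong monotonicity gives $\operatorname{Re}\zeta<1$. If $\zeta$ is real, then $q=-1$, and by Lemma 10(i) we may take $E$ to be a line. Otherwise $E$ is a plane and $q^2\ne1$. Define

$$Tx=p+qP_E(x-p).$$

This mapping is nonexpansive, and $Fix(T)=\{p\}$ because $q\ne1$. Hence $p$ is the solution of the variational inequality.

Put $g(y)=f(p+y)-p$, $y_n=x_n-p$ and $u_n=P_Ey_n$. Since $L_n=T$, the recursion reads

$$y_{n+1}=qu_n+\lambda_n\big(g(y_n)-qu_n\big).\tag{13}$$

For $u\in E$ write

$$P_Eg(u)=c+\zeta u+\beta\bar u+\xi(u),$$

where $c=P_Eg(0)$ and $\xi(u)=o(|u|)$ as $u\to0$. If $F$ is affine, then $\xi=0$. In both cases (a) and (b) we can fix $d>0$ with

$$|\xi(u)|\le\tfrac12(|\zeta|-1)|u|\quad\text{for }|u|\le d.\tag{14}$$

Choose $y_1\in E$ with $|y_1|=d$.

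**Step 2.** We correct $|u_n|^2$ so as to cancel its oscillating terms. Define

$$\Psi(u)=\operatorname{Re}\Big(\frac{\bar cqu}{1-q}+\frac{\bar\beta qu^2}{1-q^2}\Big),\qquad V_n=|u_n|^2+2\lambda_n\Psi(u_n),$$

omitting the second term of $\Psi$ when $E$ is a line. Direct calculation gives

$$\langle c+\zeta u+\beta\bar u,qu\rangle=|\zeta||u|^2+\Psi(u)-\Psi(qu).\tag{15}$$

Put $K=4\|g(0)\|/d+2\ell+1$ and take $n_0\ge4K$. Suppose that at some index $n$

$$|u_n|\ge d/4,\qquad\|y_n-u_n\|\le4K\lambda_n|u_n|.\tag{16}$$

Then $\|y_n\|\le2|u_n|$, and (13) gives

$$\|y_{n+1}-qu_n\|\le K\lambda_n|u_n|\le|u_n|/4.\tag{17}$$

Hence $\frac34|u_n|\le|u_{n+1}|\le\frac54|u_n|$. Since $\|y_{n+1}-u_{n+1}\|\le\|y_{n+1}-qu_n\|$ and $\lambda_n\le2\lambda_{n+1}$, the second inequality in (16) holds at $n+1$.

The constants implied by $O(\cdot)$ below do not depend on $n$ or $n_0$. The function $\Psi$ is a polynomial of degree at most two, $|u_n|\ge d/4$, and $0\le\lambda_n-\lambda_{n+1}\le\lambda_n^2$. Together with (17), this gives

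$$|\Psi(u_n)|+|\Psi(u_{n+1})|=O(|u_n|^2),\qquad\lambda_{n+1}\Psi(u_{n+1})-\lambda_n\Psi(qu_n)=O(\lambda_n^2|u_n|^2).$$

Thus, for large $n_0$,

$$\tfrac12|u_j|^2\le V_j\le2|u_j|^2\quad(j=n,n+1).\tag{18}$$

Projecting (13) onto $E$ and squaring gives

$$|u_{n+1}|^2\ge|u_n|^2+2\lambda_n\big(\langle P_Eg(y_n),qu_n\rangle-|u_n|^2\big).$$

By (16), replacing $g(y_n)$ by $g(u_n)$ changes the right side by $O(\lambda_n^2|u_n|^2)$. Using (15), we find a constant $K'$, independent of $n$ and $n_0$, such that

$$V_{n+1}\ge V_n+2\lambda_n\big((|\zeta|-1)|u_n|^2-|\xi(u_n)||u_n|\big)-K'\lambda_n^2|u_n|^2.\tag{19}$$

**Step 3.** We show by induction that, for large $n_0$, (16) and $V_n\ge d^2/4$ hold for all $n$. At $n=1$, (16) is clear and $V_1\ge d^2/2$. For the induction step it suffices to prove $V_{n+1}\ge d^2/4$, because (18) then gives $|u_{n+1}|\ge d/4$.

In case (a), take $n_0\ge2K'/(|\zeta|-1)$. If $|u_n|>d$, then $V_{n+1}\ge\frac12(\frac34d)^2>d^2/4$. If $|u_n|\le d$, then (14), (18) and (19) give

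$$V_{n+1}\ge\big(1+\tfrac14(|\zeta|-1)\lambda_n\big)V_n.\tag{20}$$

This completes the induction. For affine $F$ we have $\xi=0$, so (20) holds at every step. Then $V_n\to\infty$, and hence $\|x_n\|\to\infty$.

In case (b), (18) and (19) give $V_{j+1}\ge(1-2K'\lambda_j^2)V_j$ for all $j\le n$. Take $n_0\ge4K'$, so that $2K'\sum_j\lambda_j^2\le1/2$. Then $V_{n+1}\ge V_1/2\ge d^2/4$.

In both cases $\|x_n-p\|\ge d/4$ for all $n$. Finally, for $\zeta'\in Z(F)$,

$$|1-\mu\zeta'|^2=1-\mu|\zeta'|^2\Big(\frac{2\operatorname{Re}\zeta'}{|\zeta'|^2}-\mu\Big).\tag{21}$$

So (a) holds for some $\zeta$ whenever $\mu>\bar\mu(F)$. Our sequence $\{\lambda_n\}$ satisfies (C1)–(C3), and the last assertion follows. $\square$

For affine operators the two theorems give the same threshold.

**Theorem 14** *Let $Fx=Ax+F(0)$, where $A$ is bounded, linear and $\eta$-strongly monotone.*

*(i) Every $\mu\in(0,\bar\mu(A))$ is admissible.*

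*(ii) For every $\mu>\bar\mu(A)$ there are data satisfying the other hypotheses of Theorem 3 for which $\|x_n\|\to\infty$.*

*(iii) If the infimum in (4) is attained, in particular if $\dim H<\infty$, the admissible set is exactly $(0,\bar\mu(A))$.*

**Proof:** If $0<\mu<\bar\mu(A)$, then (21) gives

$$\rho(I-\mu A)^2\le1-\mu\eta^2(\bar\mu(A)-\mu)<1.$$

Adding a constant to a mapping does not change $r$. Lemma 11 and Theorem 12 therefore give (i). Part (ii) is contained in Theorem 13.

If the infimum is attained and $\mu=\bar\mu(A)$, then Theorem 13(b) applies by (21). In finite dimension $Z(A)$ is compact, so the infimum is attained. This proves (iii). $\square$

Part (i) is stable under nonlinear perturbation. By (5), $\mu$ remains admissible for $F+G$ whenever $\mu\operatorname{Lip}(G)<1-\rho(I-\mu A)$.

We next determine how much room there is beyond Theorem 3 for given constants $0<\eta\le L$. Put

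$$m=\sqrt{4(L+\eta)^2+(2L+\eta)^2}-2(L+\eta).$$

**Theorem 15** *Consider all $\eta$-strongly monotone operators $F:H\to H$ with $\operatorname{Lip}(F)=L$.*

*(i) For each of them, every admissible $\mu$ satisfies $\mu\le2/m<(1+\sqrt2)/L$.*

*(ii) For some linear operator in this class, the admissible set is $(0,2/m)$. Moreover, $2L/m\to1+\sqrt2$ as $\eta/L\to0$.*

*(iii) For some linear operator in this class, the admissible set is $(0,2\eta/L^2)$.*

**Proof:** The function

$$\varphi(t)=\sqrt{t(t+\eta)/2}+(t-\eta)/2,\quad t>0,$$

is strictly increasing and unbounded, with $\varphi(\eta)=\eta$. So $\varphi(t)=L$ has a unique solution, and this solution is at least $\eta$. Squaring gives $t^2+4(L+\eta)t=(2L+\eta)^2$, so the solution is $m$. Since $\sqrt{m(m+\eta)}\le m+\eta/2$, we have $L=\varphi(m)<(1+\sqrt2)m/2$.

(i) Let $\mu$ be admissible and put $t=2/\mu$. By Theorem 13, $|\zeta|^2\le t\operatorname{Re}\zeta$ on $Z(F)$. Consider a derivative (6) of $F$ on a plane, and put $c=\operatorname{Re}\alpha$. Lemma 10(i) gives

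$$c-|\beta|\ge\eta,\qquad c+|\beta|\le t,\qquad|\alpha|^2\le tc.$$

Hence

$$\|D\|\le\sqrt{tc}+\min\{c-\eta,\,t-c\}.$$

As a function of $c$, the right side increases up to $c=(t+\eta)/2$ and decreases afterwards. Thus $\|D\|\le\varphi(t)$. Lemma 10(ii) gives $L\le\varphi(t)$, that is, $t\ge m$.

(ii) Fix orthonormal vectors $e_1,e_2$, and write $v_j=\langle v,e_j\rangle$ for $v\in H$. For $s,k\ge0$ define

$$Av=\eta v+2sv_1e_1+k(v_1e_2-v_2e_1).\tag{22}$$

This operator is $\eta$-strongly monotone. It acts as $u\mapsto(\eta+s+ik)u+s\bar u$ on the plane of $e_1,e_2$, and as $\eta I$ on the orthogonal complement. Therefore

$$\|A\|=\sqrt{(\eta+s)^2+k^2}+s.$$

Choose $s=(m-\eta)/2$ and $k^2=s(\eta+s)$. Then $\|A\|=\varphi(m)=L$. For unit vectors $a$ we have $\langle Aa,a\rangle\in[\eta,m]$, and the value $m$ is taken at $e_1$.

For an orthonormal pair $a,b$, put $\zeta=\zeta_A(a,b)$ and $\nu=a_1^2+b_1^2\in[0,1]$. Then

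$$\operatorname{Re}\zeta=\eta+s\nu,\qquad\operatorname{Im}\zeta=k(a_1b_2-a_2b_1).$$

The Cauchy–Schwarz and Bessel inequalities give $(a_1b_2-a_2b_1)^2\le\nu$. Consequently

$$(\operatorname{Im}\zeta)^2\le s(\eta+s)\nu\le(\eta+s\nu)\,s(2-\nu)=\operatorname{Re}\zeta\,(m-\operatorname{Re}\zeta).$$

So $|\zeta|^2\le m\operatorname{Re}\zeta$ on $Z(A)$, with equality at $\zeta=m$. Thus $\bar\mu(A)=2/m$ and the infimum is attained, so Theorem 14(iii) applies. The limit follows from the formula for $m$.

(iii) Take $s=0$ and $k=\sqrt{L^2-\eta^2}$ in (22). Then $\|A\|=L$. The quotient in (4) is always at least $2\eta/L^2$, and it equals this value at $\eta+ik\in Z(A)$. Apply Theorem 14(iii). $\square$

**Corollary 16** *If $\mu$ is admissible for $F$, then $\operatorname{Lip}(I-\mu F)\le2$, and the constant $2$ cannot be lowered. Moreover, for linear strongly monotone $A$, the ratio*

$$\frac{\bar\mu(A)}{\sup\{\mu:\|I-\mu A\|\le1\}}$$

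*can be arbitrarily large.*

**Proof:** Admissibility gives $\rho(f)\le1$ by Theorem 13. By Lemma 10(i), each derivative (6) of $f$ has $|\alpha|\le1$ and $|\beta|\le1$. Lemma 10(ii) then gives $\operatorname{Lip}(f)\le2$.

Now take the operator $A$ of Theorem 15(ii) with $L=1$, and let $\eta\to0$. Then $m\to2(\sqrt2-1)$ and $k\to\sqrt2-1$. On the plane of $e_1,e_2$, the norm of $I-(2/m)A$ equals $1+2s/m=2-\eta/m$, which tends to $2$. Every positive $\mu<2/m$ is admissible, so the constant $2$ is optimal.

Finally, $\|(I-\mu A)e_2\|\le1$ forces $\mu\le2\eta/(\eta^2+k^2)$. This bound tends to $0$, while $\bar\mu(A)\to1+\sqrt2$. $\square$

In particular, the conclusion of Theorem 2 holds for certain mappings $f$ with Lipschitz constant arbitrarily close to $2$.

**Example 17** Two independent copies of an operator can have a smaller threshold than one copy. On $\mathbb R^2$ let

$$A=\begin{pmatrix}9&-10\\10&1\end{pmatrix}.$$

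Then $Z(A)=[1,9]\cup\{5\pm10i\}$, so $\bar\mu(A)=2/25$. In $\mathbb R^2\oplus\mathbb R^2$ the vectors

$$a=\big(\tfrac12e_1,\tfrac{\sqrt3}2e_2\big),\qquad b=\big(\tfrac{\sqrt3}2e_2,-\tfrac12e_1\big)$$

are orthonormal, and $\zeta_{A\oplus A}(a,b)=3+5\sqrt3\,i$. Hence $\bar\mu(A\oplus A)\le1/14$.

By Theorem 14, $\mu=1/13$ is admissible for $A$ and allows $\|x_n\|\to\infty$ for $A\oplus A$. Yet the two operators have the same spectrum and the same complex numerical range, and $\|I-\mu A\|=\|I-\mu(A\oplus A)\|$ for all $\mu$.

**Example 18** Theorem 14(i) does not extend to all nonlinear $F$. On $\mathbb R^2=\mathbb C$ put $f(0)=0$ and

$$f(z)=\frac{7i}8\Big(z+\frac1{16}\Big(\frac{z^3}{\bar z^2}+\frac{3\bar z^2}z\Big)\Big),\quad z\ne0.$$

At $z=|z|e^{i\phi}\ne0$, the derivative (6) satisfies

$$\alpha=\frac{7i}8\Big(1+\frac{3i}8\sin4\phi\Big),\qquad|\beta|\le\frac7{16}.$$

Thus $|\alpha|<15/16$ and $|\operatorname{Re}\alpha|+|\beta|\le49/64$. At $0$ the mapping is not differentiable, and it is linear on each line through $0$. So the origin adds no new points to $Z(f)$.

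It follows that $F=I-f$ is Lipschitzian and strongly monotone, and that $\rho(f)\le15/16$. By (21), $\bar\mu(F)>1$.

However, $f(z)=\frac{35}{32}iz$ on both coordinate axes. Take $\mu=1$, all $T_kz=iz$ and $x_1=1$. The iterates stay on the axes and satisfy $x_{n+1}=i(1+\frac3{32}\lambda_n)x_n$. Hence $|x_n|\to\infty$, and $\mu=1$ is not admissible.

**Remark 19** *Two questions remain open here. One is the exact admissible set of a general nonlinear $F$; Theorems 12 and 13 place it between $\{\mu>0:r(I-\mu F)<1\}$ and $(0,\bar\mu(F)]$. The other is the endpoint $\mu=\bar\mu(A)$ when the infimum in (4) is not attained. We have also not treated operators that are only Lipschitzian on bounded sets.*

We close with strict pseudo-contractions. Let $T_k:H\to H$ be $\kappa_k$-strict pseudo-contractions with $C=\bigcap_kFix(T_k)\ne\emptyset$, and let $\kappa_k\le\alpha_k<1$. The mappings $\hat T_k=\alpha_kI+(1-\alpha_k)T_k$ are nonexpansive and have the same fixed points as the $T_k$ [6, Lemma 12].

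He and Sun run (3) with the $\hat T_k$, assuming $\alpha_k>\kappa_k$ for all $k$ and $\mu<2\eta/L^2$ [6, Theorem 21]. A strict inequality $\alpha_k>\kappa_k$ makes the limit mapping averaged, which damps the rotations used in Theorem 13. As one expects for averaged mappings, the bound on $\mu$ then disappears.

**Theorem 20** *In this setting, suppose that $\alpha_i>\kappa_i$ for at least one index $i$ and that (C1)–(C3) hold. Then for every $\mu>0$ and every $x_1\in H$, the sequence (3) formed with the mappings $\hat T_k$ converges strongly to the solution of $VI(C,F)$.*

**Proof:** Put $t=(\alpha_i-\kappa_i)/(1-\kappa_i)$. Then

$$\hat T_i=tI+(1-t)\big(\kappa_iI+(1-\kappa_i)T_i\big).$$

So $T=\sum_k\omega_k\hat T_k$ has the form $\gamma I+(1-\gamma)S$, with $\gamma=\omega_it\in(0,1)$ and $S$ nonexpansive. For $p\in C$ this implies

$$\|Tx-p\|^2\le\|x-p\|^2-\gamma\|x-Tx\|^2,$$

and therefore $\sum_{j\ge0}\|T^{j+1}x-T^jx\|^2\le\|x-p\|^2/\gamma$.

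Strong monotonicity gives $\langle f(y)-f(p),y-p\rangle\le(1-\mu\eta)\|y-p\|^2$ for all $y$. Write $T^{j+1}x-p=(T^jx-p)+(T^{j+1}x-T^jx)$. By the Cauchy–Schwarz inequality, the left side of (10) is at most

$$\Big(\max\{1-\mu\eta,0\}+\frac\ell{\sqrt{\gamma M}}\Big)\|x-p\|^2.$$

Thus (10) holds with some $\tau\in(0,1)$ for all large $M$. Steps 1–3 of the proof of Theorem 12 now apply without change. $\square$

## References

[1] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, *C. R. Acad. Sci. Paris*, 258, 1964, pp. 4413–4416.

[2] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, pp. 473–504.

[3] H. K. Xu, T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.*, 119, 2003, pp. 185–201.

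[4] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, 241, 2000, pp. 46–55.

[5] H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.*, 298, 2004, pp. 279–291.

[6] S. N. He, W. W. Sun, New hybrid steepest descent algorithms for variational inequalities over the common fixed points set of infinite nonexpansive mappings, *WSEAS Trans. Math.*, 11, 2012.

[7] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, 325, 2007, pp. 342–352.

[8] U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.

[9] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable W-mapping systems, arXiv:2612.42517.

[10] M. Edelstein, On non-expansive mappings of Banach spaces, *Proc. Cambridge Philos. Soc.*, 60, 1964, pp. 439–447.

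[11] C. M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.*, 13, 1973, pp. 97–106.

[12] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris*, 280, 1975, pp. 1511–1514.

[13] J. A. Sanders, F. Verhulst, J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, New York, 2007.

[14] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, J. C. Doyle, A formula for computation of the real stability radius, *Automatica*, 31, 1995, pp. 879–890.

[15] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, 66, 2002, pp. 240–256.

[16] K. Goebel, W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.
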